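# Learning at the Root-N Rate from Two Realizable Functions via Aggregated Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Density-ratio methods for offline reinforcement learning (RL) solve a regularized occupancy program and extract a policy from its solution. For Conservative Density Estimation (CDE), Cen et al. (2024) bound the performance gap by a total variation term that does not vanish, plus an error of order nearly $N^{-1/4}$. Their analysis treats the optimal ratio as exact. We propose Aggregated Density Estimation (ADE), which learns the ratio by exponentially weighting a class of candidates. Given one realizable value function, its statistical error is $\tilde O(N^{-1/2})$ against the unregularized optimum. It needs no Bellman completeness, all-policy assumption or action gap. For finite-dimensional convex classes containing the optimal ratio, the total variation term disappears. For arbitrary finite classes, it is multiplied by a factor of our choice, and it disappears if the data cover the optimal policy restarted from dataset states. We also show that the change of regularizer is needed: realizability of every $f$-divergence solution still leaves a worst-case gap of order $N^{-1/3}$.

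## 1 Introduction

Offline RL seeks a good policy from a fixed dataset. Its central difficulty is that the learned policy may visit regions the data do not describe. Distribution correction (DICE) methods address this by learning the ratio between a target occupancy and the data distribution (Nachum et al., 2019; Lee et al., 2021).

CDE (Cen et al., 2024) adds a conservative density constraint to this approach. Its performance theorem reads
$$V^*(\rho_0)-V^\pi(\rho_0)\le \frac{2R_{\max}}{1-\gamma}\,\tau+o_P\big(N^{-1/(4+h)}\big)\quad\forall h>0,\qquad \tau:=D_{\rm TV}\big(d^{\mathcal D}(s)\,\|\,d^*(s)\big).\tag{1}$$
The first term persists with unlimited data. The second accounts only for policy extraction. The proof also assumes that the learned state distribution is no farther from $d^*$ than the data are.

Accounting for ratio estimation creates a further obstacle. With regularization coefficient $\alpha$, the standard analysis balances a bias $\alpha$ against an error $\alpha^{-1/2}N^{-1/4}$, which gives $N^{-1/6}$ (Zhan et al., 2022).

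We avoid this trade-off. A performance gap is a sum of nonnegative terms, so it suffices to dominate the learned policy by a near-optimal one, up to a fixed factor close to one. The estimation error then need not vanish, and $\alpha$ can be of order $N^{-1/2}$. However, the domination must hold at every state, while an $f$-divergence controls only an average. We obtain pointwise control by regularizing the weights placed on candidate ratios. Our contributions are as follows.

1. We improve the statistical term of (1) to the optimal order $\tilde O(N^{-1/2})$, including the cost of learning the ratio. We replace $\tau$ by an approximation error and remove the assumption on the learned policy (Theorem 2, Corollary 1).
2. We bound the true occupancy of the learned policy by a multiple of the data distribution, up to the same errors (Theorem 1).
3. We prove that realizability of $f$-divergence solutions cannot give this rate to any algorithm, even when $\tau=0$ (Theorem 3).

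## 2 Related Work

**Offline RL with realizability alone.** The closest work is Zhan et al. (2022), who realize one regularized ratio and one value function and obtain $N^{-1/6}$ under single-policy coverage. Their unregularized variant needs all-policy coverage. Uehara et al. (2023) obtain $N^{-1/4}$ for a soft objective, assuming coverage of its optimal policy started from the data. Liu et al. (2026) improve the rate for the regularized objective to $N^{-1/2}$. Other results for the unregularized objective use a gap, margin or curvature condition (Chen & Jiang, 2022; Liu et al., 2026; van der Laan & Kallus, 2026).

**Offline RL with completeness.** The rate $N^{-1/2}$ is known when a class contains a suitable function for every candidate policy, ratio or value (Jiang & Huang, 2020; Rashidinejad et al., 2023; Ozdaglar et al., 2023; Zhu et al., 2023). We ask for one value function.

**Techniques we borrow.** The multiplicative stability of exponential weights is familiar from differential privacy (McSherry & Talwar, 2007), and Abernethy et al. (2019) use such stability for small-loss bounds. On a convex class, our regularizer is the entropic barrier of Bubeck & Eldan (2015). Foster et al. (2024) show that experts with low-variance advantages are easier to imitate. Our hard instances hide latent states as in Foster et al. (2022) and Jia et al. (2024). They let a nearly tied action lead to an uncovered decision, as in Zhan et al. (2022) and Liu et al. (2026).

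## 3 Method

### 3.1 Preliminaries

Consider an MDP $\langle\mathcal S,\mathcal A,T,r,\gamma,\rho_0\rangle$ with rewards in $[0,1]$. The spaces are finite, but no upper bound depends on their sizes. Let $d^\pi$ be the normalized discounted occupancy of $\pi$, and let $J(\pi)=\mathbb E_{d^\pi}[r]=(1-\gamma)V^\pi(\rho_0)$. Fix an optimal policy $\pi^*$ with occupancy $d^*$.

The dataset has $N\ge3$ i.i.d. tuples $(s_0,s,a,r,s')$, where $s_0\sim\rho_0$, $(s,a)\sim d^{\mathcal D}$, and $(r,s')$ follow the MDP. Write $H=1/(1-\gamma)$ and $H_N=\lceil H\log N\rceil$.

Like CDE, we use a model $\beta$ of the behavior policy $\pi^{\mathcal D}$. We treat it as fixed, for example fitted on separate data, and set $\varepsilon_\beta=\mathbb E_{s\sim d^{\mathcal D}}D_{\rm TV}(\beta(\cdot|s)\|\pi^{\mathcal D}(\cdot|s))$. For $w\ge0$ define
$$\bar w(s)=\sum_a\beta(a|s)w(s,a),\qquad \pi_w(a|s)=\beta(a|s)w(s,a)/\bar w(s),$$
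with $\pi_w=\beta$ where $\bar w=0$. The Lagrangian of the Bellman flow constraint is
$$L(w,v)=(1-\gamma)\mathbb E_{\rho_0}[v]+\mathbb E_{d^{\mathcal D}}[wA_v],\qquad A_v(s,a)=r(s,a)+\gamma\mathbb E_{s'}v(s')-v(s).$$
Its empirical version $\hat L$ averages $(1-\gamma)v(s_0)+w(s,a)(r+\gamma v(s')-v(s))$ over the dataset.

### 3.2 Aggregated Density Estimation

The learner has a finite value class $\mathcal V\subset\mathcal U:=\{v:\|v\|_\infty\le H\}$. It also has a ratio class $\mathcal W\subset[0,B]^{\mathcal S\times\mathcal A}$, with $B\ge1$, of one of two types.

- **(C)** $\mathcal W$ is compact and convex, with affine dimension $q$. Set $\Lambda=q\log(3N)$.
- **(F)** $\mathcal W$ is finite, and $\bar w(s)\ge\kappa>0$ for all $s$ and $w\in\mathcal W$. Set $\Lambda=\log|\mathcal W|$.

Any finite class can be converted to type (F), as in Corollary 1. We measure lack of coverage and misspecification together by
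$$\varepsilon_{\mathcal W}=\min_{w\in\mathcal W}\|w\,d^{\mathcal D}-d^*\|_1 .$$
This is zero when $\mathcal W$ contains $w^*=d^*/d^{\mathcal D}$.

#### 3.2.1 Policy Evaluation and Improvement

Let $P_0$ be uniform on $\mathcal W$. For a distribution $P$ on $\mathcal W$, write $w_P=\mathbb E_{w\sim P}[w]$. We replace the $f$-divergence in CDE's program by $D_{\rm KL}(P\|P_0)$, which gives the dual objective
$$\Phi(v)=\max_P\ \big\{L(w_P,v)-\alpha D_{\rm KL}(P\|P_0)\big\}.$$

**Proposition 1.** *The maximizer is $P_v\propto e^{L(w,v)/\alpha}P_0$, and $\Phi(v)=\alpha\log\mathbb E_{P_0}e^{L(w,v)/\alpha}$ is convex. Let $v^\dagger$ minimize $\Phi$ over $\mathcal U$, and set $P^\dagger=P_{v^\dagger}$ and $w^\dagger=w_{P^\dagger}$. Then*
$$L(w^\dagger,v)-\alpha D_{\rm KL}(P^\dagger\|P_0)\ge\Phi(v^\dagger)\qquad\forall v\in\mathcal U.\tag{2}$$

The proof is in Appendix A.1. We write $\pi^\dagger=\pi_{w^\dagger}$.

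#### 3.2.2 Policy Extraction

The learner minimizes the empirical dual, forms the weighted mean ratio, and shrinks it by a margin $\theta\ge0$. The shrinkage removes small weights that might be absent from $w^\dagger$.

> **Algorithm 1: Aggregated Density Estimation**
> 1. Compute $\hat v\in\arg\min_{v\in\mathcal V}\hat\Phi(v)$, where $\hat\Phi(v)=\alpha\log\mathbb E_{P_0}e^{\hat L(w,v)/\alpha}$.
> 2. Set $\hat P\propto e^{\hat L(w,\hat v)/\alpha}P_0$ and $\hat w=w_{\hat P}$.
> 3. Set $w^-=(\sqrt{\hat w}-\theta)_+^2$ and return the stationary policy $\hat\pi=\pi_{w^-}$.

### 3.3 Theoretical Analysis

We make one assumption on the value class.

**Assumption 1 (One realizable value function).** $\min_{v\in\mathcal V}\Phi(v)\le\Phi(v^\dagger)+\varepsilon_{\mathcal V}$.

This holds with $\varepsilon_{\mathcal V}=0$ if $\mathcal V$ contains any one minimizer of $\Phi$ over $\mathcal U$. It always holds with $\varepsilon_{\mathcal V}=3B\min_{v\in\mathcal V}\|v-v^\dagger\|_\infty$. The target $v^\dagger$ depends on $\mathcal W$ and $\alpha$, but not on the sample or on $\mathcal V$. Adding functions to $\mathcal V$ therefore preserves the assumption.

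For $\delta\in(0,1)$, let
$$\eta=8BH\sqrt{\frac{\Lambda+\log(2|\mathcal V|/\delta)}{N}},\qquad \varepsilon=2\eta+\varepsilon_{\mathcal V}.$$
We choose parameters satisfying
$$\text{(C): }\ \alpha\ge144H_N^2\,\varepsilon,\ \ \theta=0;\qquad\quad \text{(F): }\ \alpha\ge\frac{64H_N^2B\,\varepsilon}{\kappa},\ \ \theta=\frac{\sqrt\kappa}{8H_N}.\tag{3}$$
Finally, put $\Gamma=2H\varepsilon_{\mathcal W}+\alpha\Lambda+2BH(\varepsilon_\beta+1/N)$.

**Proposition 2 (Quality of the target policy).** *For every $E\subseteq\mathcal S\times\mathcal A$,*
$$J(\pi^*)-J(\pi^\dagger)+d^{\pi^\dagger}(E)\le B\,d^{\mathcal D}(E)+\Gamma .$$

**Proposition 3 (Pointwise domination).** *Under Assumption 1 and (3), with probability at least $1-\delta$,*
$$\hat\pi(a|s)\le\Big(1-\frac1{2H_N}\Big)^{-1}\pi^\dagger(a|s)\qquad\text{for all }(s,a).\tag{4}$$

The proofs are in Appendices A.2 and A.3. Inequality (4) also holds outside the data support. It yields both of the following theorems.

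**Theorem 1 (Concentrability of the learned policy).** *Under Assumption 1 and (3), with probability at least $1-\delta$, every $E\subseteq\mathcal S\times\mathcal A$ satisfies*
$$d^{\hat\pi}(E)\le2B\,d^{\mathcal D}(E)+2\Gamma+1/N .$$

Theorem 1 of Cen et al. controls the fitted ratio at unseen actions. The bound above controls the occupancy that the policy actually induces.

**Theorem 2 (Upper bound of the performance gap).** *Under Assumption 1 and (3), with probability at least $1-\delta$,*
$$V^*(\rho_0)-V^{\hat\pi}(\rho_0)\le4H^2\varepsilon_{\mathcal W}+e_N,\qquad e_N=2H\alpha\Lambda+4BH^2\varepsilon_\beta+\frac{5BH^2}N.\tag{5}$$
*Suppose $\varepsilon_{\mathcal V}=\varepsilon_\beta=0$, $\mathcal W$ is not a singleton, and $\alpha$ is the smallest value allowed by (3). Then, up to powers of $\log N$,*
$$e_N\lesssim\begin{cases}BH^4\,q\,\sqrt{\big(q+\log(|\mathcal V|/\delta)\big)/N}&\text{in case (C)},\\[2pt] \kappa^{-1}B^2H^4\log|\mathcal W|\,\sqrt{\log(|\mathcal W||\mathcal V|/\delta)/N}&\text{in case (F)}.\end{cases}$$

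The proofs are in Appendix A.4. In case (C), the two memberships $w^*\in\mathcal W$ and $v^\dagger\in\mathcal V$ give a gap of $\tilde O(N^{-1/2})$, however large $\tau$ is.

Two special cases connect (5) to (1).

- If $\mathcal W$ contains only the policy ratio $\pi^*/\pi^{\mathcal D}$, then $\varepsilon_{\mathcal W}=2\tau$. Thus $\tau$ is the cost of ignoring the state ratio.
- If a bounded $w^*$ is given exactly, take $\mathcal W=\{w^*\}$ as a class of type (C). Then $\Phi$ is constant, Assumption 1 is automatic, and the gap is at most $4BH^2\varepsilon_\beta+5BH^2/N$.

The next result treats arbitrary finite classes. Here $\tilde O$ hides polynomials in $B$, $H$ and $\log(N|\mathcal W||\mathcal V|/\delta)$.

**Corollary 1.** *Let $\beta=\pi^{\mathcal D}$, and let $\mathcal W_0\subset[0,B]^{\mathcal S\times\mathcal A}$ be any finite class containing $w^*$. For $\kappa\in(0,1]$, run ADE on $\mathcal W=\{w+(\kappa-\bar w)_+:w\in\mathcal W_0\}$ with the smallest allowed $\alpha$. Suppose the corresponding $v^\dagger$ is in $\mathcal V$. Each of the following holds with probability at least $1-\delta$.*

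1. *The gap is at most $4H^2\kappa\tau+\tilde O(\kappa^{-1}N^{-1/2})$. For $\kappa=\min\{1,\tau^{-1/2}N^{-1/4}\}$, this is $\tilde O(N^{-1/2}+\sqrt\tau\,N^{-1/4})$.*
2. *If $d^*(s)\ge\kappa\,d^{\mathcal D}(s)$ for all $s$, the gap is $\tilde O(\kappa^{-1}N^{-1/2})$.*
3. *Suppose $L$, $w^*$ and $v^\dagger$ are defined with initial distribution $(\rho_0+d^{\mathcal D})/2$, and $\kappa=1/(2H)$. Then the gap at $\rho_0$ is $\tilde O(N^{-1/2})$ for every $\tau$.*

Part 3 requires coverage of one policy, started from $\rho_0$ and from dataset states. This is the kind of condition used by Uehara et al. (2023). The restart can also be avoided, if the realizable function may depend on both classes.

**Proposition 4.** *Let $\mathcal W\subset[0,B]^{\mathcal S\times\mathcal A}$ be any finite class, with $\Lambda=\log|\mathcal W|$, and let $\alpha\ge4H_N\eta$. Let $\pi^\ddagger$ be the policy of the mean ratio under weights proportional to $\exp(\min_{v\in\mathcal V}L(w,v)/\alpha)$. Define $\hat\pi$ in the same way from $\hat L$. If $V^{\pi^\ddagger}\in\mathcal V$, then (5) holds with probability at least $1-\delta$.*

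This hypothesis concerns one policy that does not depend on the sample. Unlike Assumption 1, it can be lost by enlarging $\mathcal V$. Both results are proved in Appendix A.5.

## 4 Hard Instances

We ask two questions. (1) Are the two terms of Theorem 2 necessary? (2) Could a better analysis of an $f$-divergence program give the same rate?

**The rate.** Take one state, two uniformly sampled actions, and $\mathcal W=\{w\ge0:w(1)+w(2)=2\}$. Then $\varepsilon_{\mathcal W}=0$. Since $L$ does not depend on $v$, Assumption 1 is automatic. The usual two-point argument, with Bernoulli means $\frac12\pm\frac18N^{-1/2}$, forces a gap of order $H/\sqrt N$.

**The approximation term.** Start with probability $p$ at a state absent from the data, and otherwise at an absorbing state with reward one. At the absent state, one of two actions leads to the rewarding state, and the other to an absorbing state with reward zero. All data come from the rewarding state. With $\mathcal W=\{1\}$ we have $\varepsilon_{\mathcal W}=2p/H$. Neither the data nor $\Phi$ reveals the correct action, so the worst-case gap is at least $p\gamma H/2=\gamma H^2\varepsilon_{\mathcal W}/4$.

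**The regularizer.** As in CDE, let $f$ be strictly convex and continuously differentiable, with $g=(f')^{-1}\ge0$ on $\mathbb R$. Let $(v_{f,\alpha},w_{f,\alpha})$ be the saddle point of $L(w,v)-\alpha\mathbb E_{d^{\mathcal D}}f(w)$. CDE uses the soft-$\chi^2$ function, for which $g(x)=e^x$ when $x\le0$ and $g(x)=1+x$ otherwise.

**Theorem 3 (Lower bound for $f$-divergence solutions).** *There is an absolute constant $c>0$ such that the following families of instances exist. Each has $H=O(\log N)$, known $\rho_0$ and $d^{\mathcal D}$, a uniform behavior policy, and $\tau=0$. The learner may output any policy that depends on the state-action history.*

1. *A family splits into at most $2N^{1/3}+2$ groups. Within a group, $Q^*$, $w^*$ and $(v_{f,\alpha},w_{f,\alpha})$ are the same for all instances, for every $f$ and $\alpha>0$. All these ratios are at most $6$. Every learner has expected gap at least $cN^{-1/3}$ on some instance.*
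2. *Fix the soft-$\chi^2$ function and any $0<\alpha_1<\dots<\alpha_K\le1$. A family splits into four groups, within which $Q^*$, $w^*$ and the $K$ saddle points are the same. All these ratios are at most $12(K+1)$. Every learner has expected gap at least $cK^{-4}N^{-(2^K-1)/(2^{K+1}-1)}$ on some instance.*

The proof is in Appendix A.6. In both parts, small known classes realize all the listed functions. The optimal ratios form a class of type (F) with $\kappa=1$ in part 1, and their convex hull has dimension at most three in part 2. Hence neither case of Theorem 2 remains true with $v^\dagger$ replaced by CDE's saddle point.

## 5 Conclusion

Regularizing the weights on candidate ratios makes the learned policy stable at every state. This gives the optimal root-$N$ rate from two realizable functions and replaces the total variation term in (1) by an approximation error.

The main limitation is that $v^\dagger$ depends on the ratio class. By Theorem 3, its realizability does not follow from that of the usual DICE solutions. Our guarantees concern a modified algorithm, and their hypotheses are not nested with those of (1). We have not optimized the powers of $H$, $B$ and $\Lambda$. For arbitrary finite classes without restarts, we do not know whether the term $\sqrt\tau N^{-1/4}$ can be removed with a single target that is independent of $\mathcal V$.

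## A Supplementary Derivations and Proofs

Throughout, $L$ is affine in each argument, and $|A_v|\le2H$ for $v\in\mathcal U$.

### A.1 Proof for Proposition 1

Substituting the density of $P_v$ gives, for every $P$,
$$L(w_P,v)-\alpha D_{\rm KL}(P\|P_0)=\alpha\log\mathbb E_{P_0}e^{L(w,v)/\alpha}-\alpha D_{\rm KL}(P\|P_v).\tag{6}$$
This proves both closed forms. The function $\Phi$ is a maximum of affine functions, so it is convex. Its derivative at $v^\dagger$ in the direction $v-v^\dagger$ is $L(w^\dagger,v)-L(w^\dagger,v^\dagger)$, which must be nonnegative for $v\in\mathcal U$. Combining this with (6) at $(P^\dagger,v^\dagger)$ gives (2). ∎

### A.2 Proof for Proposition 2

**Lower bound on $\Phi$.** The flow equation gives $J(\pi^*)=(1-\gamma)\mathbb E_{\rho_0}v+\mathbb E_{d^*}A_v$. If $w^\circ$ attains $\varepsilon_{\mathcal W}$, it follows that
$$L(w^\circ,v)\ge J(\pi^*)-2H\varepsilon_{\mathcal W}\qquad\forall v\in\mathcal U.\tag{7}$$
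In case (F), let $P$ be the point mass at $w^\circ$. In case (C), let $P$ be uniform on $(1-\frac1N)w^\circ+\frac1N\mathcal W$, a subset of $\mathcal W$ with relative volume $N^{-q}$. In both cases $D_{\rm KL}(P\|P_0)\le\Lambda$ and $\|w_P-w^\circ\|_\infty\le B/N$. By (2), every $v\in\mathcal U$ therefore satisfies
$$L(w^\dagger,v)\ge\Phi(v^\dagger)\ge J(\pi^*)-2H\varepsilon_{\mathcal W}-\alpha\Lambda-2BH/N.\tag{8}$$

**Evaluation at a value function.** Fix any $w$ with values in $[0,B]$. Let $u\in\mathcal U$ be the value function of $\pi_w$ for the reward $r-\mathbf 1_E$. Its advantage function is $Z=A_u-\mathbf 1_E$, so
$$\sum_a\beta(a|s)w(s,a)Z(s,a)=0\qquad\forall s.$$
At a fixed state, $Z$ lies in $[-H-u(s),H-u(s)]$, which contains zero. Thus $wZ$ lies in an interval of length $2BH$, and $\mathbb E_{d^{\mathcal D}}[wZ]\le2BH\varepsilon_\beta$. Since $(1-\gamma)\mathbb E_{\rho_0}u=J(\pi_w)-d^{\pi_w}(E)$,
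$$L(w,u)\le J(\pi_w)-d^{\pi_w}(E)+B\,d^{\mathcal D}(E)+2BH\varepsilon_\beta.\tag{9}$$
Take $w=w^\dagger$ and apply (8) with $v=u$. The function $u$ need not belong to $\mathcal V$. ∎

### A.3 Proof for Proposition 3

**Concentration.** Each summand of $\hat L$ lies in $[-3BH,3BH]$. In case (C), a volume argument gives a sup-norm $B/N$-net of $\mathcal W$ with at most $(3N)^q=e^\Lambda$ points. In case (F), use $\mathcal W$ itself. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$\sup_{w\in\mathcal W,\,v\in\mathcal V}|\hat L-L|\le3BH\sqrt{\frac{2(\Lambda+\log(2|\mathcal V|/\delta))}N}+\frac{4BH}N\le\eta.\tag{10}$$
We work on this event. The bound extends to mixtures of ratios, and it implies $|\hat\Phi-\Phi|\le\eta$ on $\mathcal V$.

**Closeness of the weights.** Identity (6), applied to $\hat L$, gives
$$\alpha D_{\rm KL}(P^\dagger\|\hat P)=\hat\Phi(\hat v)-\big[\hat L(w^\dagger,\hat v)-\alpha D_{\rm KL}(P^\dagger\|P_0)\big].$$
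Assumption 1 and the choice of $\hat v$ give $\hat\Phi(\hat v)\le\Phi(v^\dagger)+\varepsilon_{\mathcal V}+\eta$. By (2), the bracket is at least $\Phi(v^\dagger)-\eta$. Writing $p^\dagger$ and $\hat p$ for the densities with respect to $P_0$, we obtain
$$h^2:=\int\big(\sqrt{p^\dagger}-\sqrt{\hat p}\big)^2dP_0\le D_{\rm KL}(P^\dagger\|\hat P)\le\varepsilon/\alpha .$$

Fix any $(s,a)$, and let $Y=w(s,a)$. Its means under $P^\dagger$ and $\hat P$ are $w^\dagger(s,a)$ and $\hat w(s,a)$. Factoring $p^\dagger-\hat p$ and applying Cauchy–Schwarz gives, at $(s,a)$,
$$|w^\dagger-\hat w|\le h\Big(\sqrt{\mathbb E_{P^\dagger}Y^2}+\sqrt{\mathbb E_{\hat P}Y^2}\Big).\tag{11}$$

**Case (C).** Both densities are exponentials of affine functions on a convex set, so they are log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence, under either law, $S(x)=\Pr(Y\ge x)$ is log-concave with $S(0)=1$. It follows that $S(x+x')\le S(x)S(x')$ for $x,x'\ge0$. Integrating in both variables gives the classical bound $\mathbb EY^2\le2(\mathbb EY)^2$.

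Let $y=\sqrt2h$, so that $y\le1/(8H_N)$ by (3). Then (11) gives $|w^\dagger-\hat w|\le y(w^\dagger+\hat w)$. Each ratio is therefore at most $\frac{1+y}{1-y}\le\frac1{1-2y}$ times the other, and they vanish together. After normalization,
$$\hat\pi\le(1-2y)^{-2}\pi^\dagger\le(1-4y)^{-1}\pi^\dagger,$$
which implies (4).

**Case (F).** Now $\mathbb EY^2\le B\,\mathbb EY$, so (11) and (3) give $|\sqrt{w^\dagger}-\sqrt{\hat w}|\le h\sqrt B\le\theta$. Consequently
$$w^\dagger\ge w^-\ge\big(\sqrt{w^\dagger}-2\theta\big)_+^2\ge w^\dagger-4\theta\sqrt{w^\dagger}.$$
Average over $a\sim\beta(\cdot|s)$. Jensen's inequality and $\bar w^\dagger\ge\kappa$ give
$$\bar w^-\ge\Big(1-\frac{4\theta}{\sqrt\kappa}\Big)\bar w^\dagger=\Big(1-\frac1{2H_N}\Big)\bar w^\dagger .$$
Together with $w^-\le w^\dagger$, this proves (4). ∎

### A.4 Proof for Theorems 1 and 2

We have $(1-\frac1{2H_N})^{H_N}\ge\frac12$ and $\gamma^{H_N}\le1/N$. By (4), every sequence of $H_N$ state-action pairs is at most twice as likely under $\hat\pi$ as under $\pi^\dagger$. Thus $d^{\hat\pi}(E)\le2d^{\pi^\dagger}(E)+1/N$. Proposition 2 and $J(\pi^*)\ge J(\pi^\dagger)$ now give Theorem 1.

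For Theorem 2, use the performance difference identity
$$V^*(\rho_0)-V^\pi(\rho_0)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\big(V^*(s_t)-Q^*(s_t,a_t)\big).$$
Every summand is nonnegative, and the terms with $t\ge H_N$ contribute at most $\gamma^{H_N}H$. Therefore
$$V^*(\rho_0)-V^{\hat\pi}(\rho_0)\le2\big(V^*(\rho_0)-V^{\pi^\dagger}(\rho_0)\big)+\frac HN\le2H\Gamma+\frac HN,$$
where the last step is Proposition 2 with $E=\emptyset$. This implies (5). Substituting (3) gives the two rates. ∎

### A.5 Proof for Corollary 1 and Proposition 4

**Corollary 1.** The raised class has type (F) and is bounded by $B+1$, which replaces $B$ in (3). Raising $w^*$ shows that
$$\varepsilon_{\mathcal W}\le\sum_s\big(\kappa d^{\mathcal D}(s)-d^*(s)\big)_+\le\kappa\tau.$$
Theorem 2 gives parts 1 and 2.

For part 3, replace each $s_0$ by the state $s$ of the same tuple with probability one half. No proof uses independence within a tuple. The new optimal occupancy is at least $d^{\mathcal D}(s)/(2H)$ at each state, so part 2 applies. Since $V^*-V^{\hat\pi}\ge0$ pointwise, the gap at $\rho_0$ is at most twice the gap at the mixture. ∎

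**Proposition 4.** Let $\ell(w)=\min_{v\in\mathcal V}L(w,v)$ and $P\propto e^{\ell/\alpha}$. On the event (10), each unnormalized empirical weight is within a factor $e^{\eta/\alpha}$ of its population value. Hence $\hat\pi\le e^{2\eta/\alpha}\pi^\ddagger$, which implies (4) with $\pi^\ddagger$ in place of $\pi^\dagger$.

Apply (9) with $E=\emptyset$, then the hypothesis, the Gibbs variational formula, and (7):
$$J(\pi^\ddagger)+2BH\varepsilon_\beta\ge L(w_P,V^{\pi^\ddagger})\ge\mathbb E_P\ell\ge\max_w\ell(w)-\alpha\Lambda\ge J(\pi^*)-2H\varepsilon_{\mathcal W}-\alpha\Lambda.$$
The argument of Appendix A.4 gives (5). ∎

### A.6 Proof for Theorem 3

Both parts use one construction. A *gadget* consists of a finite set $X$, costs $c_0,c_1:X\to[0,\frac18]$ that are permutations of each other, and drifts $\sigma_0,\sigma_1:X\to[-1,1]$. It has parameters $D\ge0$ and $0<G\le\frac18$ such that:

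- $|c_0-c_1|\le D$;
- every $x$ has $c_0(x)\ge G$ or $\sigma_0(x)+\sigma_1(x)\ge\frac14$;
- for each $b\in\{0,1\}$, $\sum_x\sigma_b(x)=0$, and some $x$ has $c_b(x)=\sigma_b(x)=0$.

Given $(f,\alpha)$, choose $\lambda$ so that $g((\lambda-c_b(x)-e/2)/\alpha)$ averages to one over $(x,e)\in X\times\{0,1\}$. It exists by continuity and does not depend on $b$. The gadget is *balanced* for $(f,\alpha)$ if
$$\sum_x\sigma_b(x)\,g\big((\lambda-c_b(x))/\alpha\big)=0,\qquad b=0,1.\tag{12}$$

**Lemma 1.** *Fix a gadget and an integer $m\ge1$, and let $p=\min\{1/m,\,1/(80ND^2)\}$. There is a family with the common properties in Theorem 3 that splits into $2(m+1)$ groups. Within a group, $Q^*$, $w^*$ and the saddle points of all balanced $(f,\alpha)$ are the same, with ratios at most $2|X|$. Every learner has expected gap at least $\frac p{64}\min\{1,mG\}$ on some instance.*

*Proof.* **Construction.** Let $n=\lceil512\log(96N)\rceil$ and $\gamma=1-1/(2n)$, so $\gamma^n\ge\frac12$. A state consists of a region $i\in\{0,\dots,m\}$, a tag $u\in\{1,\dots,M\}$ and a string $y\in\{\pm1\}^n$. A string is *rare* if its mean is at least $\frac1{16}$, and *ordinary* otherwise.

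An instance specifies $j\in\{0,\dots,m\}$, a bit $\omega$, and for each tag a permutation $\xi_u$ of the strings that fixes every rare string. Its group is $(j,\omega)$. The hidden *register* of a state is $z=\xi_u^{-1}(y)$. Region $i$ uses profile $b=1$ if $i=j\ge1$, and $b=0$ otherwise. An action $(x,e)\in X\times\{0,1\}$ has the following effects.

| State | Cost | Drift |
|---|---|---|
| ordinary | $c_b(x)+e/2$ | $\sigma_b(x)\mathbf 1\{e=0\}$ |
| rare | $c_b(x)+\mathbf 1\{e\ne\omega\}/2$ | $0$ |

The reward is Bernoulli with mean $\frac78$ minus the cost. A transition keeps the region and redraws the tag uniformly. The register drops its oldest sign and appends a random sign whose mean is the drift.

Under $\rho_0(s)=d^{\mathcal D}(s)$, each region $i\ge1$ has mass $p$, region $0$ has the rest, and $(u,y)$ is uniform. Data actions are uniform.

**Solutions.** A policy with zero mean drift at every state preserves $\rho_0$. This includes the behavior policy and the optimal policy that takes a zero-cost, zero-drift action. Hence $\tau=0$, $V^*\equiv\frac78H$, and the gap of any policy is its expected discounted cost.

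For balanced $(f,\alpha)$, take $v\equiv H(\frac78-\lambda)$. Then $A_v$ equals $\lambda$ minus the cost. By (12) and the choice of $\lambda$, the ratio $w=g(A_v/\alpha)$ satisfies the flow equation, so $(v,w)$ is the saddle point. None of these functions depends on the permutations. Each ratio averages to one over the $2|X|$ actions, so it is at most $2|X|$.

**Coupling.** Draw $\omega$ and the permutations independently and uniformly. Consider the dataset and the first $n+1$ states of a test episode.

Define a *null experiment* in which every state is treated as ordinary, and each displayed string is a fresh uniform ordinary string. In the real experiment, $\xi_u(z)$ has exactly this law whenever $u$ is new and $z$ is ordinary. The experiments can therefore be coupled to agree until a tag repeats or a register is rare.

Each of the $3N$ registers in the data is uniform. By Hoeffding's inequality, it is rare with probability at most $e^{-n/512}\le1/(96N)$. Let $\mathcal G$ be the event that no tag repeats and no data register is rare. For large $M$, $\Pr(\mathcal G)\ge\frac{15}{16}$. We use two facts.

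- In the null experiment, the learner sees nothing about the test register. Given its actions, the $n$ new signs are independent. If their average drift is at least $\frac18$, the register at time $n$ is rare with probability at least $1-\frac1{96}$. On $\mathcal G$, the real episode then reaches a rare state by time $n$.
- On $\mathcal G$, nothing observed up to the first rare state depends on $\omega$. The expected cost at that state is therefore at least $\frac14$.

**Two cases.** Let $F$ be the event that the $n$ null actions have average drift at least $\frac18$ under profile $1$. Let $p_{j,i}$ be its probability under index $j$, given that the test region is $i\ge1$.

The null datasets for $j=i$ and $j=0$ differ only in the rewards of region $i$, whose means lie in $[\frac14,\frac78]$. Their KL divergence is at most $10NpD^2\le\frac18$. Pinsker's inequality gives $|p_{i,i}-p_{0,i}|\le\frac14$.

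Suppose $p_{0,i}\ge\frac12$ for some $i$. Under index $i$, an episode in region $i$ reaches a rare state by time $n$, with $\mathcal G$ holding, with probability at least $\frac14-\frac1{16}-\frac1{96}\ge\frac18$. The average gap is at least $p\cdot\frac18\cdot\frac12\cdot\frac14=p/64$.

Otherwise $p_{0,i}<\frac12$ for every $i$. Outside $F$, the second gadget property implies that, under profile $0$, some action costs at least $G$ or the average drift is at least $\frac18$. Consider index $0$ and any region $i\ge1$. With probability at least $\frac38$, $\mathcal G$ holds and the episode pays $G$ or reaches a rare state by time $n$. The average gap is at least $\frac3{16}mpG$. ∎

**Part 1.** Take $|X|=3$ and
$$c_0=(0,D,D),\quad\sigma_0=0,\qquad c_1=(D,0,D),\quad\sigma_1=(1,0,-1),\qquad G=D=\sqrt{m/(80N)}.$$
The two actions with nonzero drift have equal costs, so (12) holds for every $(f,\alpha)$. For $m\le N^{1/3}$, Lemma 1 gives a gap of at least $D/64$. Choose $m=\lfloor N^{1/3}\rfloor$.

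**Part 2.** Take $m=1$. Set $\alpha_0=0$, $\alpha_{K+1}=1$, and $\epsilon_K=N^{-(2^K-1)/(2^{K+1}-1)}$. Some $k\in\{0,\dots,K\}$ satisfies
$$\psi_k:=\alpha_{k+1}\min\{1,\,1/(N\alpha_k^2)\}\ge\epsilon_K .$$
Otherwise, since $N\epsilon_K^2\ge1$, induction gives $\alpha_{k+1}<\epsilon_K(N\epsilon_K^2)^{2^k-1}$ for all $k$. At $k=K$ this reads $1<1$.

Fix such a $k$. If $\alpha_{k+1}<192(k+1)^2\alpha_k$, then $\psi_k\le192(k+1)^2N^{-1/2}$, and the gadget of part 1 with $m=1$ suffices.

In the remaining case, set
$$\Delta=12(k+1)\alpha_k,\qquad D=(k+1)\Delta\le\alpha_{k+1}/16,\qquad G=\alpha_{k+1}/32.$$
Let $t_i=e^{-\Delta/\alpha_i}$ for $1\le i\le k$, and expand $\prod_{i=1}^k(t-t_i)=\sum_{l=0}^k\nu_lt^l$. Define
$$\zeta_0=0,\qquad \zeta_l=(k+1)\nu_{l-1}\ \ (1\le l\le k),\qquad \zeta_{k+1}=1.$$
For $l\le k$ we have $|\zeta_l|\le(k+1)\big((1+e^{-12(k+1)})^k-1\big)\le\frac12$.

Let $X=\{0,1\}\times\{0,\dots,k\}\times\{0,1,2\}$. In profile $b$, the *level* $l$ of $x=(x_1,x_2,x_3)$ is $x_2$ if $x_1=b$, and $k+1$ otherwise. Put
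$$c_b(x)=\Delta l+Gx_3\le\alpha_{k+1}/8,\qquad \sigma_b(x)=\zeta_l\,\mu_{x_3},\qquad(\mu_0,\mu_1,\mu_2)=(\tfrac12,-1,\tfrac12).$$
If $c_0(x)<G$, then $x_3=0$ and $\sigma_0(x)+\sigma_1(x)=\frac12(1+\zeta_{x_2})\ge\frac14$. The other gadget properties are immediate. It remains to check (12) at each $\alpha_i$.

*Case $i\le k$.* Since $1+\lambda/\alpha_i\le g(\lambda/\alpha_i)\le2|X|=12(k+1)$, we have $\lambda\le\Delta$. Every action with nonzero drift has level at least one, so it lies on the exponential branch of $g$. The sum in (12) is then a multiple of
$$\sum_{l=1}^k\zeta_lt_i^l+(k+1)t_i^{k+1}=(k+1)\,t_i\sum_{l=0}^k\nu_lt_i^l=0.$$

*Case $i>k$.* We must have $\lambda\ge\alpha_i/8$. Otherwise the average defining $\lambda$ would be at most $\frac12(\frac98+e^{-3/8})<1$. Every term of (12) therefore lies on the affine branch of $g$. The weights $\mu$ annihilate affine functions of $x_3$, so the sum is zero.

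Lemma 1 now gives a gap of at least $pG/64\ge cK^{-4}\psi_k\ge cK^{-4}\epsilon_K$. ∎
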